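# Minimum norm uncertainty sampling with Poisson weights explores finite graphs at the optimal rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Miller and Calder introduced minimum norm uncertainty sampling for Poisson ReWeighted Laplace Learning (PWLL). They proved an exploration guarantee for a continuum proxy with explicit weights, a smooth density, separated classes and no queries between the classes. We prove exploration guarantees for the algorithm itself, on a finite graph and with its Poisson weights. On geometric graphs of dimension $d\ge3$, including random graphs with merely measurable density, the first $m$ labels have covering radius of the optimal order $m^{-1/d}$, and the queries are separated at the same order. No clustering is assumed. On every connected graph we bound the imbalance of the labels across each cut and the error of the classifier. For $K$ well separated clusters of equal size, $K$ labels find them all.

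**Keywords.** active learning, uncertainty sampling, graph Laplacian, Poisson equation, covering radius

## 1. Introduction

In many classification problems data are cheap and labels are not. An active learner chooses the points to label one at a time, by minimizing an acquisition function over the unlabeled pool. When the budget is small, the first requirement is exploration: no substantial part of the data should be left without a label.

Miller and Calder [13] proposed querying the point where the output of a regularized classifier, PWLL-$\tau$, has the smallest norm. Their main result consists of the two theorems of [13, Section 4.2] and the remark that combines them. It says that a cluster surrounded by low density is queried before any class receives more labels than a certain packing number. The result has four restrictions:

1. It concerns a continuum equation, and not the graph problem.
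2. The Poisson weight is replaced by $1+\operatorname{dist}(x,\mathcal L)^{-\alpha}$, where $\mathcal L$ is the labeled set and $\alpha>d-2$.
3. The classes must be separated, and $\nabla\log\rho$ must be controlled, where $\rho$ is the density.
4. No query may fall between the classes.

Our main result, Theorem 3.7, removes all four restrictions for densities bounded above and below. It also gives the optimal count: $Cr^{-d}$ labels suffice to meet every ball of radius $r$.

The argument has two parts. First, an exact identity shows that each query nearly minimizes the Poisson weight. Second, we show that points chosen in this way leave no holes, using a sequence of killed Green's functions built backward in time.

### 1.1. Previous work

Singular reweighting of the graph Laplacian was analyzed by Calder and Slepčev [6]. Convergence rates for graph Poisson equations with point sources appear in [4], and PWLL-$\tau$ has recently been combined with Fermat distances [5]. For a different model and acquisition function, Miller and Murray [14] show that $K$ queries can find $K$ clusters. We know of no earlier exploration guarantee for PWLL-$\tau$ with Poisson weights on a finite graph.

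Greedy minimization of a potential goes back to Leja. On closed manifolds of dimension $d\ge3$, Brown and Steinerberger [3] proved the rate $m^{-1/d}$ in the 2-Wasserstein distance. That is an averaged bound, and it does not exclude holes much larger than $m^{-1/d}$. Greedy sequences on graphs are studied in [2, 7]. Energy, polarization and separation of greedy sequences are studied in [1], and logarithmic bounds on the circle are proved in [9]. Our separation argument is of the usual kind for such sequences. The work here lies in the covering bound, for inexact minimizers on rough graphs.

Error bounds in terms of cut size are known for other graph classifiers [11, 12]. We use the classical ground state (Doob) transform and a Campanato-type iteration over scales. Our kernel estimates adapt the methods of Nash [16], Moser [15], Davies [8] and Grigor'yan [10].

### 1.2. Overview of paper

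Section 2 describes the algorithm and locates its queries. Section 3 states the guarantees, first for separated clusters, then for arbitrary graphs, and finally for geometric graphs. All proofs are in the Supplemental Material, Sections 5 and 6.

### 1.3. Notation

The graph is connected, with vertex set $\mathcal X$, $|\mathcal X|=N$, and symmetric weights $w_{xy}\ge0$. We write
$$\deg(x)=\sum_yw_{xy},\qquad Lf(x)=\sum_yw_{xy}(f(x)-f(y)),\qquad \operatorname{cut}(S)=\sum_{x\in S,\,y\notin S}w_{xy}.$$
Inequalities between functions or kernels are pointwise. Positive constants $c,C$ may change from line to line.

## 2. Model setup and acquisition function

Each point belongs to one of $q$ classes, about which we assume nothing. We start from arbitrary labeled points $x_1,\dots,x_{m_0}$, with $m_0\ge1$, and stop at a budget $m>m_0$. Write $\mathcal L_t=\{x_1,\dots,x_t\}$. The Poisson weight solves
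$$L\gamma_t=\mathbf 1_{\mathcal L_t}-\frac tN,\qquad \min\gamma_t=\gamma_*>0. \tag{2.1}$$
The additive constant is left unspecified in [13], and we fix it through the floor $\gamma_*$. Put $\varphi_t=\gamma_t-\gamma_*$ and $\varphi_0=0$.

PWLL-$\tau$ computes the minimizer $u:\mathcal X\to\mathbb R^q$ of
$$\frac12\sum_{x,y}\gamma_t(x)\gamma_t(y)w_{xy}\|u(x)-u(y)\|_2^2+\tau_t\sum_{x\notin\mathcal L_t}\|u(x)\|_2^2, \tag{2.2}$$
subject to $u=e_i$ at labeled points of class $i$. The factor $\frac12$ only rescales the parameter $\tau$ of [13]. The next query $x_{t+1}$ is any unlabeled minimizer of $\mathcal A(x)=\|u(x)\|_2$. The PWLL classifier takes $\tau_t=0$ and predicts $\arg\max_iu_i(x)$.

### 2.1. Solution decay parameter

The decay parameter acts through the quantities
$$\theta_t=\frac{N\tau_t}{t},\qquad\theta=\max_{m_0\le t<m}\theta_t .$$

**Assumption 2.1.** We have $m\le N/2$ and $\gamma_*\le1/(2\max\deg)$, and $\theta_t\ge6\sqrt q\,\gamma_*$ for $m_0\le t<m$.

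### 2.2. Location of the queries

**Proposition 2.2.** For every $x$ and every $\tau_t\ge0$,
$$\mathcal A(x)\ge q^{-1/2}e^{-\theta_t/\gamma_t(x)}. \tag{2.3}$$
Under Assumption 2.1, for $m_0\le t<m$, we also have $\min\mathcal A\le(1+\theta_t/2\gamma_*)^{-1}$ and
$$\varphi_t(x_{t+1})<\theta_t. \tag{2.4}$$

**Remark 2.3.** By (2.3), $\mathcal A\ge q^{-1/2}e^{-\theta_t/\gamma_*}$ however weakly a cluster is attached to the rest of the graph. The upper bound of [13], in contrast, tends to zero with the density around an unexplored cluster. That estimate therefore does not carry over to Poisson weights, and we use (2.4) in its place.

## 3. Finite graph analysis of active learning

### 3.1. Illustrative analysis of separated clusters

Let $S_1,\dots,S_K$ be disjoint sets, each containing at most one initial label, and let $p_k=|S_k|/N$. They need not cover $\mathcal X$.

**Proposition 3.1.** Let Assumption 2.1 hold. Suppose that for some $T>0$ and $\delta\in(0,1)$ we have $N\theta\le\delta T$ and
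$$(I+TL)^{-1}_{xy}\ge\frac{1-\delta}{|S_k|}\qquad\text{for all }k\text{ and all }x,y\in S_k. \tag{3.1}$$
Then the following hold for $t\le m$.

1. $|\mathcal L_t\cap S_k|\le1+p_kt/(1-\delta)$ for every $k$.
2. If $S_j$ has no label, $p_j>\delta$, and $n$ labels lie outside the clusters, then $t\le(K-1+n)/(p_j-\delta)$.
3. If the clusters have equal size and cover $\mathcal X$, with $\delta\le1/(K+1)$ and $m\ge K$, then $\mathcal L_K$ meets every cluster.

**Remark 3.2.** Condition (3.1) says that a random walk mixes in a cluster before leaving it. For fixed connected clusters and fixed $\theta$, it holds with any prescribed $\delta$ once the edges leaving the clusters are weak enough. The count in part 2 involves neither the dimension nor a packing number. Unlike the count in [13], it depends on the mass $p_j$.

### 3.2. Exploration bounds on arbitrary graphs

Let $R_{\rm eff}$ be the largest effective resistance between two vertices.

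**Theorem 3.3.** There is a universal constant $C$ such that, under Assumption 2.1,
$$\max\gamma_m\le H:=C(m_0R_{\rm eff}+\theta)\log^3m.$$
Consequently, for every $S\subset\mathcal X$,
$$\Big|\,|\mathcal L_m\cap S|-\frac{m|S|}{N}\Big|\le H\operatorname{cut}(S). \tag{3.2}$$
If $Y_1,\dots,Y_q$ are the true classes, then the PWLL classifier with labels $\mathcal L_m$ misclassifies at most a fraction
$$\frac{2H}{m}\sum_{i=1}^q\operatorname{cut}(Y_i) \tag{3.3}$$
of the points.

**Remark 3.4.** By (3.2), a set $S$ contains a label as soon as $m|S|/N>H\operatorname{cut}(S)$. This holds for all sets at once, whether or not outliers are queried. The usual energy estimate for greedy sequences, as in [2], gives an imbalance that grows like $\sqrt m$, while (3.2) grows like $\log^3m$.

### 3.3. Exploration bounds on geometric graphs

We now suppose that $\mathcal X$ carries a metric $|x-y|\le1$, with closed balls $B(x,r)$.

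**Assumption 3.5.** There are $a\ge1$ and $\varepsilon\in(0,1]$ such that the following hold for all $x,y$, all $r\in[\varepsilon,1]$ and all $f:\mathcal X\to\mathbb R$.

- **(G1)** $a^{-1}r^d\le|B(x,r)|/N\le ar^d$.
- **(G2)** $w_{xy}\le a/(N\varepsilon^{d+2})$, $w_{xy}=0$ when $|x-y|>\varepsilon$, and $\deg(x)\ge1/(a\varepsilon^2)$.
- **(G3)** $\displaystyle\min_{\lambda}\sum_{B(x,r)}(f-\lambda)^2\le ar^2\sum_{y,z\in B(x,ar)}w_{yz}(f(y)-f(z))^2$.

Random geometric graphs satisfy this assumption down to the connectivity scale.

**Proposition 3.6.** Draw $N$ independent points from a measurable density on $[0,1]^d$ that is bounded above and away from zero. Map them by a bi-Lipschitz map onto a subset of $\mathbb R^D$ of diameter at most one. Let $w_{xy}=\mathsf k(|x-y|/\varepsilon)/(N\varepsilon^{d+2})$, where $\mathsf k$ is bounded, supported in $[0,1]$, and satisfies $\mathsf k\ge\mathbf 1_{[0,1/2]}$. Then Assumption 3.5 holds with probability at least $1-C\varepsilon^{-d}e^{-cN\varepsilon^d}$. The constants $a,c,C$ do not depend on $N$, $\varepsilon$ or $D$.

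We can now state our main result.

**Theorem 3.7.** Let $d\ge3$ and let Assumption 3.5 hold. There are $c_0,c,C>0$, depending only on $d,a,m_0$, with the following property. Suppose that $m\le c_0\varepsilon^{-d}$ and
$$6\sqrt q\,\gamma_*\le\theta_t\le c_0\,\frac{m^{1-2/d}}{N}\qquad\text{for }m_0\le t<m. \tag{3.4}$$
Then:

1. Each query lies at distance at least $cm^{-1/d}$ from all earlier labels.
2. For every $x\in\mathcal X$ and every $r\in[Cm^{-1/d},1]$,
$$c\,mr^d\le|\mathcal L_m\cap B(x,r)|\le C\,mr^d .$$

**Remark 3.8.** A cluster containing a ball of radius $r$ is thus found with $O(r^{-d})$ labels. This order is optimal, since by (G1) no rule can cover $\mathcal X$ with fewer than $r^{-d}/a$ balls of radius $r\ge\varepsilon$.

For comparison, take constant density and apply [13] to a ball of radius $r$. Its hypotheses force $\tau\gtrsim r^{-2\alpha-2}$ and a packing radius $\lesssim\tau^{-1/d}$. The resulting bound is at least of order $r^{-2\alpha-2}$, and $2\alpha+2>2d-2$.

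**Remark 3.9.** Condition (3.4) is a rule for choosing $\tau$. Take $\gamma_*\le c_0/(6\sqrt q\,N)$ and $\tau_t=c_0t/N^2$. Then a single run satisfies the theorem for all $m\le c_0\varepsilon^{-d}$ simultaneously. For a given budget, a constant $\tau$ also works if $\gamma_*$ is small enough.

## 4. Conclusion

With Poisson weights, minimum norm sampling nearly minimizes the weight at every step. This gives exploration guarantees on the finite graph, and they have optimal order on geometric graphs of dimension at least three. The constants in Theorem 3.7 depend on the ratio of the largest to the smallest density, so very deep density gaps are better treated by Proposition 3.1 or Theorem 3.3. We have not determined the best power of the logarithm in Theorem 3.3, and we do not analyze the exploitation phase.

## References

1. D. Bilyk, L. Kryvonos, R. W. Matzke and E. Saff, *Energy, polarization, and separation of greedy sequences for Riesz and Green kernels*, arXiv:2604.14326.
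2. L. Brown, *Sequences of well-distributed vertices on graphs and spectral bounds on optimal transport*, arXiv:2008.11296.
3. L. Brown and S. Steinerberger, *Positive-definite functions, exponential sums and the greedy algorithm: a curious phenomenon*, J. Complexity (2020). See also arXiv:1909.09046, Theorem 3.
4. L. Bungert, J. Calder, M. Mihailescu, K. Houssou and A. Yuan, *Convergence rates for Poisson learning to a Poisson equation with measure data*, arXiv:2407.06783.
5. V. Buranasiri and J. M. Murphy, *Fermat active Laplace learning for semi-supervised hyperspectral image classification*, arXiv:2608.02483.
6. J. Calder and D. Slepčev, *Properly-weighted graph Laplacian for semi-supervised learning*, Appl. Math. Optim. 82 (2020).
7. A. Cloninger and H. N. Mhaskar, *A low discrepancy sequence on graphs*, arXiv:2010.04227.
8. E. B. Davies, *Explicit constants for Gaussian upper bounds on heat kernels*, Amer. J. Math. 109 (1987).
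9. K. B. Denktaş, *Logarithmic growth of Bernoulli energy for greedy sequences on the circle*, arXiv:2612.03754.
10. A. Grigor'yan, *Gaussian upper bounds for the heat kernel on arbitrary manifolds*, J. Differential Geom. 45 (1997).
11. A. Guillory and J. Bilmes, *Label selection on graphs*, NeurIPS 2009.
12. M. Herbster and M. Pontil, *Prediction on a graph with a perceptron*, NeurIPS 2006.
13. K. Miller and J. Calder, *Poisson reweighted Laplacian uncertainty sampling for graph-based active learning*, SIAM J. Math. Data Sci. 5 (2023), 1160–1190. Section numbers refer to arXiv:2210.15786.
14. K. Miller and R. Murray, *Dirichlet active learning*, arXiv:2311.05501.
15. J. Moser, *On Harnack's theorem for elliptic differential equations*, Comm. Pure Appl. Math. 14 (1961).
16. J. Nash, *Continuity of solutions of parabolic and elliptic equations*, Amer. J. Math. 80 (1958).

# Supplemental Material

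## 5. Proofs from Section 2

*Proof of Proposition 2.2.* Write $\gamma=\gamma_t$, and let $L^\gamma$ be the Laplacian with weights $\gamma(x)\gamma(y)w_{xy}$. Expanding the sums gives
$$L^\gamma f=\gamma\,\big(L(\gamma f)-fL\gamma\big). \tag{5.1}$$
Taking $f=1/\gamma$, we obtain
$$L^\gamma(1/\gamma)=-L\gamma=t/N\qquad\text{off }\mathcal L_t. \tag{5.2}$$
Each $u_i$ is nonnegative and solves $(L^\gamma+\tau_t)u_i=0$ off $\mathcal L_t$. So $U=\sum_iu_i$ solves the same equation, equals one on $\mathcal L_t$, and satisfies $U/\sqrt q\le\mathcal A\le U$.

Let $f=e^{-\theta_t/\gamma}$. Convexity of the exponential and (5.2) give, off $\mathcal L_t$,
$$L^\gamma f\le-\theta_tf\,L^\gamma(1/\gamma)=-\tau_tf.$$
Since $f\le1$, the comparison principle yields $U\ge f$. This proves (2.3).

Now impose Assumption 2.1. At a labeled point $z$,
$$\tfrac12\le L\gamma(z)\le\deg(z)(\gamma(z)-\gamma_*),$$
so $\gamma(z)\ge2\gamma_*$. Let $U_*=\min U$. By (5.2), $L^\gamma(U+U_*\theta_t/\gamma)\le0$ off $\mathcal L_t$, so this function attains its maximum on $\mathcal L_t$. Evaluating it at a minimizer of $\gamma$ gives
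$$U_*+U_*\theta_t/\gamma_*\le1+U_*\theta_t/(2\gamma_*).$$
Hence $\min\mathcal A\le U_*\le(1+\theta_t/2\gamma_*)^{-1}$. This is less than one, so the minimum is attained at an unlabeled point. With (2.3) we get
$$e^{-\theta_t/\gamma(x_{t+1})}\le2\sqrt q\,\gamma_*/\theta_t\le\tfrac13.$$
Thus $\gamma(x_{t+1})<\theta_t$, which implies (2.4). ∎

## 6. Proofs from Section 3

### 6.1. Separated clusters

*Proof of Proposition 3.1.* Suppose that the query $x=x_{t+1}$ lies in $S_k$, and let $n_k=|\mathcal L_t\cap S_k|$. The matrix $(I+TL)^{-1}$ is stochastic and $\varphi_t\ge0$. Therefore
$$\frac{\delta T}{N}>\varphi_t(x)\ge\varphi_t(x)-(I+TL)^{-1}\varphi_t(x)=T(I+TL)^{-1}L\varphi_t(x)\ge T\Big(\frac{(1-\delta)n_k}{|S_k|}-\frac tN\Big).$$
So $n_k<p_k(t+\delta)/(1-\delta)$, and part 1 follows by induction. Summing part 1 over $k\ne j$ gives $t\le n+K-1+(1-p_j)t/(1-\delta)$, which implies part 2. In part 3, for $t\le K-1$ the strict inequality gives $n_k<1$. So each of these queries lands in a new cluster. ∎

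### 6.2. An estimate for greedy potentials

Let $\mu$ be a positive function on $\mathcal X$, let $\langle f,g\rangle=\sum\mu fg$, and let $\Delta$ be a positive multiple of $\mu^{-1}L$. Thus $\Delta$ is self-adjoint and positive semidefinite. A *density* is a function $\nu\ge0$ with $\langle\nu,1\rangle=1$. If $V\ge0$ and $V\not\equiv0$, then $(\Delta+V)^{-1}$ has positive entries, and they decrease as $V$ increases.

**Lemma 6.1.** Let $\beta,\nu,\pi_1,\dots,\pi_n$ be densities. Let $\psi_0=0$ and $\psi_1,\dots,\psi_n\ge0$ satisfy $\Delta(\psi_t-\psi_{t-1})=\pi_t-\beta$. Let $\varkappa,H\ge0$, $\eta>0$, $A\ge1$ and $M\ge2$. Suppose that $0<\zeta\le A\eta$ and $(\Delta+\varkappa)\zeta\le\nu$, and that the following hold.

**(a)** $n\langle\beta,\zeta\rangle\le M\eta$ and $\sum_t\langle\pi_t,\min\{\zeta,\eta/M\}\rangle\le\eta$.

**(b)** For every interval $I\subset\{1,\dots,n\}$ and every $g\ge0$ with $(\Delta+\varkappa)g\le\nu$,
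$$\sum_{t\in I}\langle\pi_t,(\eta+\psi_t)g\rangle\le A\eta\,\big(H+|I|\langle\beta,g\rangle\big).$$

Then, with $C$ depending only on $A$,
$$\langle\zeta,\Delta\psi_n\rangle\le C\big(\sqrt{\eta H}\log^{3/2}M+\eta\log^2M\big).$$

*Proof.* We proceed in three steps.

**1. Killed Green's functions.** Put $W=(\nu-\Delta\zeta)/\zeta$. Then $W\ge\varkappa$ and $\langle W,\zeta\rangle=1$. Define
$$\kappa_t=\frac{\pi_t}{\eta+\psi_t},\qquad V_t=W+\sum_{j=t}^n\kappa_j,\qquad g_t=(\Delta+V_t)^{-1}\nu .$$
Then $0<g_1\le\dots\le g_{n+1}=\zeta$ and $(\Delta+\varkappa)g_t\le\nu$. Moreover,
$$\langle\nu,\psi_t-\psi_{t-1}\rangle=\langle g_t,\pi_t-\beta\rangle+\langle V_tg_t,\psi_t-\psi_{t-1}\rangle.$$
Summing by parts, and using $\nu-W\zeta=\Delta\zeta$, gives
$$\langle\zeta,\Delta\psi_n\rangle=\sum_{t=1}^n\langle g_t,\pi_t-\beta\rangle+\sum_{t=1}^n\langle V_tg_t-V_{t+1}g_{t+1},\psi_t\rangle.$$
Since $V_tg_t-V_{t+1}g_{t+1}\le\kappa_tg_t$, $\psi_t\ge0$ and $\kappa_t\psi_t\le\pi_t$, we conclude that
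$$\langle\zeta,\Delta\psi_n\rangle\le\sum_{t=1}^n\big(2\langle\pi_t,g_t\rangle-\langle\beta,g_t\rangle\big). \tag{6.1}$$

**2. One time interval.** Let $I=\{s,\dots,s'\}$ and $g=g_{s'+1}$. For $\lambda>0$ let $B=\{g\le\lambda\}$. For $s\le t\le s'+1$ put
$$\tilde V_t=V_{s'+1}+\mathbf 1_B\sum_{j=t}^{s'}\kappa_j,\qquad\tilde g_t=(\Delta+\tilde V_t)^{-1}\nu\ge g_t.$$
The resolvent identity gives, for $t\in I$,
$$\langle\nu,\tilde g_{t+1}-\tilde g_t\rangle=\langle\mathbf 1_B\kappa_t,\tilde g_t\tilde g_{t+1}\rangle\ge\langle\mathbf 1_B\kappa_t,g_t^2\rangle.$$
We sum over $I$ and use the resolvent identity again:
$$\sum_{t\in I}\langle\mathbf 1_B\kappa_t,g_t^2\rangle\le\langle\nu,g-\tilde g_s\rangle=\langle g,(\tilde V_s-V_{s'+1})\tilde g_s\rangle\le\lambda\langle\tilde V_s,\tilde g_s\rangle=\lambda.$$
On the set $\{g>\eta/M\}$ we have
$$\frac1g=\frac1{A\eta}+\int_{\eta/M}^{A\eta}\mathbf 1_{\{g\le\lambda\}}\frac{d\lambda}{\lambda^2}.$$
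Hence
$$\sum_{t\in I}\langle\kappa_t\mathbf 1_{\{g>\eta/M\}},g_t^2/g\rangle\le\Lambda:=1+\log(AM).$$
By Cauchy–Schwarz and (b),
$$\sum_{t\in I}\langle\pi_t\mathbf 1_{\{g>\eta/M\}},g_t\rangle\le\sqrt{A\Lambda\eta\,(H+|I|\langle\beta,g\rangle)}\le\sqrt{A\Lambda\eta H}+A\Lambda\eta+\tfrac14|I|\langle\beta,g\rangle. \tag{6.2}$$
On the remaining set $\{g\le\eta/M\}$ we have $g_t\le\min\{\zeta,\eta/M\}$.

**3. Dyadic intervals.** Starting from the right, split $\{1,\dots,n\}$ into intervals $I_0,I_1,\dots$ of lengths $n_0,2n_0,4n_0,\dots$, where $n_0=\lceil n/M\rceil$. The last interval may be shorter. There are at most $2+\log_2M$ intervals, and we apply Step 2 to each. By (a), the remaining sets contribute at most $2\eta$ to (6.1) in total.

For $k\ge1$, the function $g$ attached to $I_k$ satisfies $g\le g_t$ for all $t\in I_{k-1}$. Therefore
$$\tfrac12|I_k|\langle\beta,g\rangle\le\sum_{t\in I_{k-1}}\langle\beta,g_t\rangle,$$
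and the negative terms in (6.1) absorb the last term of (6.2). For $I_0$, condition (a) gives $n_0\langle\beta,\zeta\rangle\le(1+A)\eta$. Adding the remaining terms completes the proof. ∎

*Proof of Theorem 3.3.* Take $\mu=1$ and $\Delta=L$. If $Lh$ is a difference of two probability vectors, then $\max h-\min h\le R_{\rm eff}$, by superposition of unit currents. Since $\varphi_t-\varphi_{t-1}\le0$ at a zero of $\varphi_t$, it follows that $\varphi_t\le\varphi_{t-1}+R_{\rm eff}$. With (2.4), this gives
$$\varphi_t(x_t)\le\eta:=m_0R_{\rm eff}+\theta\qquad\text{for all }t\le m.$$

Let $H_0=\max_{t\le m}\max\varphi_t$, attained at time $n$ and vertex $p$. Let $p'$ be a zero of $\varphi_n$. Choose $\zeta$ with $L\zeta=\mathbf 1_p-\mathbf 1_{p'}$ and $\eta\le\zeta\le2\eta$. We apply Lemma 6.1 with
$$\psi_t=\varphi_t,\quad\pi_t=\mathbf 1_{x_t},\quad\beta=1/N,\quad\nu=\mathbf 1_p,\quad\varkappa=0,\quad M=2m.$$
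Condition (a) is immediate. If $Lg\le\nu$, then $\|Lg\|_1\le2$. So for $I=(s,s']$,
$$\sum_{t\in I}g(x_t)=\langle\varphi_{s'}-\varphi_s,Lg\rangle+|I|\langle\beta,g\rangle\le2H_0+|I|\langle\beta,g\rangle.$$
Thus (b) holds with $A=4$ and with $H_0$ in the role of $H$. The lemma gives
$$H_0\le C\big(\sqrt{\eta H_0}\log^{3/2}m+\eta\log^2m\big),$$
so $H_0\le C\eta\log^3m$. As $\gamma_*\le\theta$, the bound on $\gamma_m$ follows. Summing (2.1) over $S$ gives (3.2).

Now let $u$ be the solution with $\tau=0$, and put $v=\gamma_mu_i$, so that $0\le v\le H$. By (5.1), $Lv=-(m/N)u_i$ at unlabeled points. At labeled points outside $Y_i$ we have $v=u_i=0$ and $Lv\le0$. Therefore
$$\frac mN\sum_{x\notin Y_i}u_i(x)\le-\sum_{x\notin Y_i}Lv(x)\le H\operatorname{cut}(Y_i).$$
Since $\sum_iu_i=1$, a misclassified point gives total weight at least $\frac12$ to the wrong classes. Summing over $i$ proves (3.3). ∎

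### 6.3. Geometric graphs and kernel estimates

*Proof of Proposition 3.6.* Divide the cube into congruent cells of side $h$ comparable to $\varepsilon$. Choose $h$ so that the images of any two equal or adjacent cells have all mutual distances at most $\varepsilon/2$. By Chernoff's bound, with the stated probability every cell holds between $cN\varepsilon^d$ and $CN\varepsilon^d$ points. This gives (G1) and (G2).

Let $\bar f_i$ be the mean of $f$ on the $i$th cell. For equal or adjacent cells $i,j$, Jensen's inequality gives
$$\sum_{y\in i}(f(y)-\bar f_j)^2\le C\varepsilon^2\sum_{y\in i,\,z\in j}w_{yz}(f(y)-f(z))^2.$$
This controls both the variance within a cell and $N\varepsilon^d(\bar f_i-\bar f_j)^2$. The ball $B(x,r)$ lies in the image of a box with at most $Cr/h$ cells per side, and that image lies in $B(x,ar)$ for large $a$. The Poincaré inequality on this lattice box, applied to the cell means, gives (G3). ∎

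From now on Assumption 3.5 holds and $d\ge3$. Constants depend only on $d,a,m_0$. Set
$$Z=\varepsilon^2\sum_x\deg(x),\qquad\mu=\frac{\varepsilon^2\deg}{Z},\qquad\Delta=\frac{L}{Z\mu}=\varepsilon^{-2}(I-Q),$$
where $Q_{xy}=w_{xy}/\deg(x)$ is the random walk matrix. Both $Z/N$ and $N\mu$ lie between two constants. Norms and integrals are taken with respect to $\mu$.

Let $\delta_y=\mathbf 1_y/\mu(y)$, and write $T(x,y)=T\delta_y(x)$ for the kernel of an operator $T$. Define
$$P_r=Q^2e^{-r^2\Delta},\qquad J_r=(I+r^2\Delta)^{-1},\qquad G_r=r^2J_r,\qquad\Phi_r(x,y)=(1+|x-y|/r)^{-2d-4}.$$
These operators commute and have symmetric nonnegative kernels, and $P_r1=J_r1=1$.

**Lemma 6.2 (Kernel bounds).** Let $\varepsilon\le s\le r\le1$, $0\le s'\le r$ and $j\in\{0,1,2\}$. Then
$$P_rP_s^jJ_{s'}\le Cr^{-d}\Phi_r,\qquad G_rP_s\le Cs^{2-d}\Phi_r, \tag{6.3}$$
and
$$CJ_r(x,y)\ge J_rP_s^2(x,y)\ge cr^{-d}\qquad\text{for }|x-y|\le r. \tag{6.4}$$

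*Proof.* **1. Upper bounds.** Cover $\mathcal X$ by balls of radius $2r$ whose centers are more than $2r$ apart. Their dilates by the factor $a$ have bounded overlap, by (G1). So (G3) gives
$$\|f\|_2^2\le C'r^2\langle f,\Delta f\rangle+C'r^{-d}\|f\|_1^2\qquad(\varepsilon\le r\le1).$$
Let $v_z=e^{-z\Delta}Q\delta_x$, which is a density, and let $y(z)=\|v_z\|_2^2$. The function $y$ decreases, and by (G2) we may assume $y(0)\le2C'\varepsilon^{-d}$. While $y\ge2C'$, the choice $r=(2C'/y)^{1/d}$ gives $y'\le-cy^{1+2/d}$. Hence $y(z)\le C\max\{z^{-d/2},1\}$.

Let $\omega_r=e^{|\cdot-x|/r}$. The identity
$$(v-v')(\omega^2v-\omega'^2v')=(\omega v-\omega'v')^2-vv'(\omega-\omega')^2$$
and (G2) give
$$\partial_z\|\omega_rv_z\|_2^2\le Cr^{-2}\|\omega_rv_z\|_2^2.$$
Put $\Xi(r)=r^d\|\omega_rv_{r^2/2}\|_2^2$. Then $\Xi\le C$ for $r\le2\varepsilon$. For $2\varepsilon\le r\le1$,
$$\Xi(r)\le Cr^d\|\omega_rv_{r^2/8}\|_2^2\le Cr^d\|\omega_{r/2}v_{r^2/8}\|_2\|v_{r^2/8}\|_2\le C\,\Xi(r/2)^{1/2}.$$
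So $\Xi$ is bounded. The kernel $P_r(x,y)$ is the inner product of the functions $v_{r^2/2}$ started at $x$ and at $y$. Cauchy–Schwarz therefore gives
$$P_r(x,y)\le C\min\{r,1\}^{-d}e^{-|x-y|/r}\qquad(r\ge\varepsilon),$$
where the case $r>1$ follows from $r=1$.

Now insert $J_{s'}=\int_0^\infty e^{-z}e^{-zs'^2\Delta}dz$ and $G_rP_s=\int_0^\infty e^{-z/r^2}P_{\sqrt{s^2+z}}\,dz$. Since $Q$ has range $\varepsilon$ and $d\ge3$, we obtain (6.3).

**2. Lower bound.** The density $v=J_{r/2}P_r\delta_x$ is at most $Cr^{-d}\Phi_r(x,\cdot)$. Hence, for a constant $A\ge2$, it has half its mass in $B=B(x,Ar)$. It follows that $v\ge cr^{-d}$ on a subset of $B$ of measure at least $cr^d$.

Also $v>0$ and $\Delta v\ge-4v/r^2$. We test this inequality with $\zeta^2/v$, where $\zeta$ is a $(1/r)$-Lipschitz cutoff equal to one on $B(x,aAr)$ and zero outside $B(x,(aA+1)r)$. We use
$$(v-v')\Big(\frac{\zeta^2}{v}-\frac{\zeta'^2}{v'}\Big)=(\zeta-\zeta')^2-\Big(\zeta\sqrt{v'/v}-\zeta'\sqrt{v/v'}\Big)^2,$$
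where the last square is at least $\log^2(v/v')$ when $\zeta=\zeta'=1$. The result is
$$\frac1Z\sum_{y,z\in B(x,aAr)}w_{yz}\big(\log v(y)-\log v(z)\big)^2\le Cr^{d-2}.$$
By (G3), and since $r^dv$ lies between two constants on the subset found above, $\int_B|\log(r^dv)|\le Cr^d$.

If $|x-y|\le r$, the same estimate holds on $B(x,r)$ for the density started at $y$. Jensen's inequality on that ball, applied to the product of the two densities, gives
$$J_{r/2}^2P_r^2(x,y)\ge cr^{-d}.$$
Finally, the resolvent formulas give
$$J_{r/2}\le4J_r,\qquad J_{r/2}J_r\le\tfrac43J_r,\qquad QJ_r\le2J_r,\qquad e^{-z\Delta}J_r\le e^{z/r^2}J_r.$$
Therefore $J_{r/2}^2P_r^2\le CJ_rP_s^2\le CJ_r$, which proves (6.4). ∎

### 6.4. Proof of Theorem 3.7

By (G1), $N\varepsilon^d\ge1/a$, and by (G1)–(G2), $\deg\le a^2\varepsilon^{-2}$. So for small $c_0$ the hypotheses imply Assumption 2.1. Put
$$\ell=m^{-1/d},\qquad\eta=m\ell^2=\ell^{2-d}\ge1,\qquad P=P_\ell,$$
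$$\phi_t=Z\varphi_t,\qquad\psi_t=P\phi_t,\qquad\chi_t=P^2\phi_t.$$
These three functions are nonnegative. With $b=1/(N\mu)$, a density that lies between two constants,
$$\Delta\phi_t=\sum_{j\le t}\delta_{x_j}-tb.$$
Let $\pi_t=P\delta_{x_t}$ and $\beta=Pb$. By (2.4) and (3.4),
$$\phi_{t-1}(x_t)\le Cc_0\eta\le\eta\qquad(m_0<t\le m). \tag{6.5}$$
Finally, let $\Gamma_z$ solve $\Delta\Gamma_z=\delta_z-b$ with $\min\Gamma_z=0$.

**Lemma 6.3 (Estimates near the labels).** Part 1 of Theorem 3.7 holds. Moreover, $\sum_{t\le m}\pi_t\le Cm$ and $P\Gamma_z\le C\eta$. For $1\le t\le m$,
$$\psi_t(y)\le C\eta\,(1+|y-x_t|/\ell)^{d+2},\qquad P^2\chi_t(x_t)\le C\eta. \tag{6.6}$$

*Proof.* Suppose that $x$ is within distance $r\ge\varepsilon$ of a point of $\mathcal L_t$. By (6.4),
$$\phi_t(x)\ge\phi_t(x)-J_r\phi_t(x)=G_r\Delta\phi_t(x)\ge cr^{2-d}-Cmr^2.$$
For $r=c_1\ell$, with $c_1$ a small constant, the right side is at least $c\eta$. We choose $c_0$ so small that $c_1\ell\ge2\varepsilon$ and that, by (6.5), such a point $x$ cannot be the next query. This proves part 1. By (G1), every ball of radius $r\ge\ell$ then holds at most $Cmr^d$ labels, and (6.3) gives $\sum\pi_t\le Cm$.

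Next, $\Gamma_z=J_1\Gamma_z+G_1(\delta_z-b)$. At a zero of $\Gamma_z$ this gives $J_1\Gamma_z\le C$, so $\|\Gamma_z\|_1\le C$ by (6.4). Since $J_1=G_1$, (6.3) yields
$$P\Gamma_z\le G_1P(\Gamma_z+\delta_z)\le C\eta.$$

The function $\phi_{t-1}+\Gamma_{x_t}$ is nonnegative and differs from $\phi_t$ by a constant, so $\phi_t\le\phi_{t-1}+\Gamma_{x_t}$. This gives $\psi_t\le C\eta$ for $t\le m_0$. For $t>m_0$, (6.5) gives $J_r\phi_{t-1}(x_t)\le\eta+Cmr^2$. By (6.4),
$$\int_{B(x_t,r)}\phi_{t-1}\le C\eta\,\ell^d(r/\ell)^{d+2}\qquad(r\ge\ell).$$
Summing the upper bound on $P(y,\cdot)$ over dyadic shells around $y$ gives the first inequality in (6.6). The second follows from the first and (6.3), because $P^2\chi_t=P^3\psi_t$. ∎

We measure the shortage of labels at scale $r$ by
$$f_t^r=J_r\chi_t-\chi_t=-G_r\Delta\chi_t,\qquad F(r)=\max_{t\le m}\|f^r_t\|_\infty.$$
For $s\le t$,
$$f_s^r-f_t^r=G_rP^2\Big(\sum_{s<j\le t}\delta_{x_j}-(t-s)b\Big),\qquad\text{so}\qquad f^r_t\le f^r_s+Cr^2(t-s). \tag{6.7}$$
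For all $r,R>0$,
$$\Delta\chi_t=-(\Delta+R^{-2})f_t^R,\qquad\text{so}\qquad F(r)\le(2+r^2/R^2)F(R). \tag{6.8}$$

**Lemma 6.4 (Approximate subharmonicity).** We have $F(r)\le C\eta\log^3m$ for all $r$. Moreover, let $\ell\le R\le1$ and $\lambda=\log(2R/\ell)$. For every $\zeta\ge0$ and $t\le m$,
$$\langle\zeta,\Delta\chi_t\rangle\le E\,\|(\Delta+R^{-2})\zeta\|_1,\qquad E=C\big(\sqrt{\eta F(R)}\,\lambda^{3/2}+\eta\lambda^2\big). \tag{6.9}$$

*Proof.* **1. Condition (b) of Lemma 6.1.** Let $S=\sum_{k\ge0}2^{-k-1}J_{\min\{2^k\ell,1\}}$. By (6.4),
$$SP^2(x,y)\ge c\ell^{-d}(1+|x-y|/\ell)^{-d-1}.$$
With (6.3) and (6.6), this gives $\pi_t(\eta+\psi_t)\le C\eta\,SP^2\delta_{x_t}$. For $I=(s,s']$ and $g\ge0$,
$$\sum_{t\in I}\langle SP^2\delta_{x_t},g\rangle\le\langle S\Delta(\chi_{s'}-\chi_s),g\rangle+C|I|\langle\beta,g\rangle.$$
If $(\Delta+\varkappa)g$ is bounded above by a density, then $\|(\Delta+\varkappa)g\|_1\le2$. For $\varkappa=R^{-2}$, the first term on the right is therefore at most $4F(R)$, by (6.8). For $\varkappa=0$ it is at most $4F_\infty$, where $F_\infty=\max_{t\le m}(\max\chi_t-\min\chi_t)$. So (b) holds with $H=F(R)$ and $H=F_\infty$, respectively.

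**2. The global bound.** Apply Lemma 6.1 with $\varkappa=0$, $\nu=P\delta_p$, $M=Cm$ and
$$\zeta=P\Gamma_p-P\Gamma_{p'}+C\eta.$$
Condition (a) is immediate, and $\langle\zeta,\Delta\psi_t\rangle=\chi_t(p)-\chi_t(p')$. Maximizing over $t,p,p'$ gives
$$F_\infty\le C\big(\sqrt{\eta F_\infty}\log^{3/2}m+\eta\log^2m\big).$$
Hence $F(r)\le F_\infty\le C\eta\log^3m$.

**3. The local bound.** We may assume $\zeta\not\equiv0$, so that $P\zeta>0$. Let $\nu_\pm$ be the positive and negative parts of $(\Delta+R^{-2})\zeta$, and put $W=R^{-2}+P\nu_-/P\zeta$. Then $(\Delta+W)P\zeta=P\nu_+$, and so
$$P\zeta=\sum_p\mu(p)\nu_+(p)\zeta_p,\qquad\zeta_p=(\Delta+W)^{-1}P\delta_p.$$
Since $\langle\zeta,\Delta\chi_t\rangle=\langle P\zeta,\Delta\psi_t\rangle$, it suffices to show that $\langle\zeta_p,\Delta\psi_t\rangle\le E$.

We have $(\Delta+R^{-2})\zeta_p\le P\delta_p$ and $0<\zeta_p\le G_RP\delta_p\le C\eta\,\Phi_R(p,\cdot)$. Thus
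$$m\langle\beta,\zeta_p\rangle\le CmR^2=C\eta(R/\ell)^2,$$
and
$$\sum_j\langle\pi_j,\min\{\zeta_p,\eta/M\}\rangle\le Cm\int\sqrt{\zeta_p\,\eta/M}\le C\eta\,(R/\ell)^dM^{-1/2}.$$
So (a) holds with $M=C(R/\ell)^{2d}$, and Lemma 6.1 applies with $\varkappa=R^{-2}$. ∎

**Lemma 6.5 (Counting).** There is a constant $C_1$ with the following property. Let $C_1\ell\le\xi\le1$, and let $I\subset\{1,\dots,m\}$ be an interval with $|I|\xi^2\ge C_1F(\xi)$. Then for every $p$,
$$c|I|\xi^d\le\#\{t\in I:x_t\in B(p,\xi)\}\le C|I|\xi^d.$$

*Proof.* Let $r=\xi/A$, with a constant $A$ to be chosen. If $C_1$ is large in terms of $A$, then $r\ge\ell$, and (6.7)–(6.8) give
$$c|I|\le J_rP^2\sum_{t\in I}\delta_{x_t}\le C|I|,$$
with $c,C$ independent of $A$. By (6.4), each ball of radius $r$ holds at most $C|I|r^d$ of these points. By covering, each ball of radius $r'\ge r$ holds at most $C|I|r'^d$ of them, which gives the upper bound.

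Now apply $P_r$ to the lower inequality and use (6.3):
$$c|I|\le Cr^{-d}\sum_{t\in I}\Phi_r(p,x_t)\le Cr^{-d}\,\#\{t\in I:x_t\in B(p,\xi)\}+C|I|/A.$$
For large $A$ the last term can be absorbed. ∎

The next lemma removes the factor $\log^3m$ at small scales. The idea is that a deep shortage at one point forces a definite shortage at each of many larger scales. The sum of these shortages is bounded, which gives a contradiction.

**Lemma 6.6 (Passing to a smaller scale).** There are constants $\Theta,C_*>1$ such that
$$F(r)\le\tfrac12F(\Theta r)+C_*\eta\log^3(2\Theta r/\ell)\qquad\text{for }\ell\le r\le1/\Theta.$$

*Proof.* Let $R=\Theta r$ and
$$F=\max\{F(R),\,C_*\eta\log^3(2R/\ell)\}.$$
We show that $F(r)\le F/2$. The constants $c,C$ below do not depend on $\Theta$ or $C_*$, both of which are taken large. Note that $E$ from (6.9) and $\eta$ are both at most $CF/\sqrt{C_*}$. Also $F(\sigma)\le3F$ for $\sigma\le R$, by (6.8).

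Taking $\zeta=G_r\delta_p$ in (6.9) gives $f_t^r\ge-CE\ge-F/2$. So we may suppose, for a contradiction, that $f^r_{t_0}(p)>F/2$ for some $t_0$ and $p$. Since $f_0^r=0$, (6.7) provides an interval $\mathcal T\subset\{1,\dots,t_0\}$ with
$$|\mathcal T|\ge cF/r^2,\qquad J_r\chi_t(p)\ge f_t^r(p)\ge F/4\quad(t\in\mathcal T).$$
Let $k_0\ge1$ be a constant fixed in Step 1. Consider scales $\xi$ and $\sigma=2^{k_0}\xi$ with $\sqrt\Theta\,r\le\xi$ and $2\sigma\le R$.

**1. Each nearby label sees a shortage.** We claim that
$$P^2f_t^\sigma(x_t)\ge cF\qquad\text{if }t\in\mathcal T\text{ and }x_t\in B(p,\xi). \tag{6.10}$$
We have $I-P_\xi=\Delta T$, where
$$T=\varepsilon^2(I+Q)+Q^2\int_0^{\xi^2}e^{-z\Delta}dz$$
has a nonnegative kernel and $T1\le3\xi^2$. So (6.9), with $\zeta=T\delta_y$, gives $\chi_t\le P_\xi\chi_t+CE$. Hence $P_\xi J_r\chi_t(p)\ge F/5$.

Put $\xi_k=\min\{2^k\xi,1\}$. By (6.3) and (6.4), and since $\chi_t\ge0$,
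$$F/5\le P_\xi J_r\chi_t(p)\le C\sum_{k\ge0}8^{-k}J_{\xi_k}P^2\chi_t(x_t).$$
By (6.6) and (6.8), $J_{\xi_k}P^2\chi_t(x_t)\le C4^kF$. We fix $k_0$ so that the terms with $k>k_0$ contribute at most $F/10$. For $k\le k_0$ we have $J_{\xi_k}\le4^{k_0}J_\sigma$. Thus $J_\sigma P^2\chi_t(x_t)\ge cF$. Subtracting $P^2\chi_t(x_t)\le C\eta$ proves (6.10).

**2. Few such labels fit in a short time interval.** Let $h=\lfloor c'F/\sigma^2\rfloor$. For $s\in\mathcal T$ put
$$\mathcal N_s=\{t\in\mathcal T:s<t\le s+h,\ x_t\in B(p,\xi)\}.$$
We choose the constant $c'$ so small that (6.7) and (6.10) give $P^2f_s^\sigma(x_t)\ge cF$ for all $t\in\mathcal N_s$. Then $h\ge1$ for large $C_*$.

Let $\nu$ be the restriction of $P^2\sum_{t\in\mathcal N_s}\delta_{x_t}$ to $B(p,2\xi)$. By (6.3), the discarded mass is at most $C|\mathcal N_s|\ell/\xi\le C|\mathcal N_s|/\sqrt\Theta$. Since $|f_s^\sigma|\le3F$, for large $\Theta$ we obtain
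$$cF|\mathcal N_s|\le\langle\nu,f_s^\sigma\rangle=\langle v,-\Delta\chi_s\rangle,\qquad v=G_\sigma\nu. \tag{6.11}$$
The identity in (6.7) gives $v\le6F+Ch\sigma^2\le CF$.

By (6.4), for a suitable constant $C_2$, the function
$$\bar v=C_2F\sigma^dJ_\sigma J_{2\sigma}\delta_p$$
is at least $v$ on $B(p,2\xi)$. Outside that ball, $(\Delta+\sigma^{-2})(\bar v-v)\ge0$. So $\bar v\ge v$ everywhere, by the comparison principle. Moreover,
$$\|(\Delta+R^{-2})(\bar v-v)\|_1\le C(F\sigma^{d-2}+|\mathcal N_s|).$$
The identity $J_\sigma-J_{2\sigma}=3\sigma^2\Delta J_\sigma J_{2\sigma}$ gives
$$\langle\bar v,-\Delta\chi_s\rangle=\tfrac13C_2F\sigma^{d-2}a_s(\sigma),\qquad a_s(\sigma):=f_s^{2\sigma}(p)-f_s^\sigma(p).$$
We apply (6.9) with $\zeta=\bar v-v$ and combine it with (6.11). For large $C_*$ the term $CE|\mathcal N_s|$ is absorbed, and we find
$$|\mathcal N_s|\le C_3\,\sigma^{d-2}\big(a_s(\sigma)+CE\big), \tag{6.12}$$
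where $C_3$ is a positive constant independent of $s$.

**3. Summing over times and scales.** For large $\Theta$ we have $h\le|\mathcal T|/4$, and Lemma 6.5 applies at scale $\xi$ to the second half of $\mathcal T$. So at least $c|\mathcal T|\xi^d$ times $t$ in that half have $x_t\in B(p,\xi)$. Each of them belongs to $\mathcal N_s$ for $h$ values of $s\in\mathcal T$.

Sum (6.12) over $s$, and use $h\xi^d\ge cF\sigma^{d-2}$. For large $C_*$ this gives
$$\frac1{|\mathcal T|}\sum_{s\in\mathcal T}a_s(\sigma)\ge cF-CE\ge cF/2.$$
This holds for at least $\frac12\log_2\Theta-k_0-2$ consecutive dyadic values of $\sigma$. For each $s$, the sum of $a_s(\sigma)$ over these values telescopes and is at most $6F$. For large $\Theta$ this is a contradiction. ∎

*Proof of Theorem 3.7.* Part 1 was proved in Lemma 6.3. For part 2, let $\ell\le r\le1$, and let $j$ be the largest integer with $\Theta^jr\le1$. Lemma 6.4 gives
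$$F(\Theta^jr)\le C\eta\log^3m\le C\eta\log^3(2\Theta^{j+1}r/\ell).$$
Applying Lemma 6.6 $j$ times, we obtain
$$F(r)\le C\eta\sum_{i=1}^{j+1}2^{-i}\log^3(2\Theta^ir/\ell)\le C\eta\log^3(2r/\ell).$$
Since $mr^2=\eta(r/\ell)^2$, it follows that $mr^2\ge C_1F(r)$ whenever $r\ge C\ell$. Lemma 6.5, with $I=\{1,\dots,m\}$ and $\xi=r$, now gives part 2. ∎
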